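# Complexity Dichotomies for Ranking Functions of Integer Linear-Constraint Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ben-Amram and Genaim proved that deciding whether an integer linear-constraint loop has a linear, or a lexicographic-linear, ranking function is coNP-complete. We determine which constraints cause this hardness. Fix a set of coefficient patterns, and allow arbitrary bounds on variables and arbitrary right-hand sides, written in binary. Both problems are known to be in PTIME for difference constraints. We show that they are coNP-complete for every set that contains any other pattern. If difference constraints are also allowed, this holds for single-path loops that only copy variables and stop within two iterations. In particular, both problems are strongly coNP-complete for single-path octagonal loops, which answers a question of Ben-Amram and Genaim.

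For single-path loops whose guard bounds every variable, again with difference constraints allowed, we prove a different dichotomy. Three classes of patterns, one of them the octagonal class, admit polynomial-time synthesis. Every set of patterns not contained in one of these classes gives coNP-complete problems.

## 1 Introduction

Termination analyzers often describe a loop by linear constraints between the values of its variables before and after an iteration. They then look for a *linear ranking function* (LRF), an affine function that is non-negative whenever the loop can iterate and drops by at least 1 when it does. If there is none, they may try a *lexicographic-linear ranking function* (LLRF), a tuple of affine functions that descends lexicographically.

Over the rationals, linear programming solves both problems. Integer variables behave differently. The loop

$$\mathit{while}\ (0\le x_1,x_2\le 1,\ x_2\le x_1,\ x_1+x_2\ge 1)\ \mathit{do}\ x_1'=1-x_1,\ x_2'=x_2 \tag{1}$$

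has the LRF $x_1$ over the integers, yet it runs forever from $(\frac12,\frac12)$. Existence of an LRF also differs from termination. The integer loop

$$\mathit{while}\ (0\le x_1,x_2\le 1,\ x_1=x_2)\ \mathit{do}\ x_1'=x_1,\ x_2'=1-x_2 \tag{2}$$

stops after one iteration. Its two transitions move in opposite directions, so no affine function decreases on both.

Ben-Amram and Genaim [BG14] proved that the two existence problems over the integers, LinRF($\mathbb Z$) and LexLinRF($\mathbb Z$), are coNP-complete. They also gave special cases in PTIME, notably loops defined by *difference constraints* $u-v\le c$. They left open the complexity of LinRF($\mathbb Z$) for *octagonal* constraints $\pm u\pm v\le c$, such as those in (1) and (2). Their reductions produce loops that either have an LRF or do not terminate. Unless P = NP, no such reduction can work for single-path octagonal loops, whose termination is decidable in polynomial time [BIK14].

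We refine their theorem into a classification by the coefficient patterns, or *templates*, that a loop may use. For example, the template $(1,-2)$ allows all constraints $u-2v\le c$. Bounds on single variables are always allowed.

Our first result (Theorem 3.9) is that **every template other than the difference template makes both problems coNP-complete**. For multipath loops that template alone suffices. Together with difference constraints, it gives hardness for single-path loops whose update has the form $x_i'=x_{\sigma(i)}$ and which never run for more than two iterations. This settles the octagonal question.

These single-path loops have unbounded variables, and in general this cannot be avoided. Our second result (Theorem 5.7) classifies **single-path loops whose guard bounds every variable**, for all sets of templates that include the difference template. Both problems are in PTIME in each of the following cases:

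1. in every template, the positive coefficients sum to at most $1$;
2. in every template, the negative coefficients sum to at least $-1$;
3. every template is octagonal.

In all other cases both problems are coNP-complete. Case 3 lies beyond the methods of [BG14], which work with the integer hull of the transitions: linear optimization over the integer hull of a bounded octagon is NP-hard.

The table summarizes the results when difference constraints are allowed. Its first row, and all memberships in coNP, are from [BG14].

| Templates | One path, bounded | One path | Two paths, bounded |
|---|---|---|---|
| Difference only | PTIME | PTIME | PTIME |
| Any larger set in case 1, 2 or 3 | PTIME | coNP-complete | coNP-complete |
| Any other set | coNP-complete | coNP-complete | coNP-complete |

Section 2 fixes the definitions, and Section 3 proves the first dichotomy. Sections 4 and 5 prove the two halves of the second. Section 6 discusses earlier work, and Section 7 the scope of the results.

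## 2 Preliminaries

We collect the facts on polyhedra that we need, define the classes of loops, and give two criteria concerning ranking functions.

### 2.1 Integer Polyhedra

We identify a system of linear inequalities with its set $\mathcal P$ of rational solutions. Its set of integer points is $I(\mathcal P)$, and the convex hull of this set is the *integer hull* $\mathcal P_I$. The integer hull is a polyhedron, and the integer hull of a product is the product of the integer hulls. The *slack* of $\mathbf a\cdot\mathbf z\le c$ is the function $c-\mathbf a\cdot\mathbf z$.

Linear programming (LP), and solving linear equations over the integers, take polynomial time. By the affine form of Farkas' lemma, an affine function that is non-negative on a nonempty polyhedron is a non-negative combination of $1$ and the slacks of its inequalities. For these facts see [Sch86].

### 2.2 Templates and Loops

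A *template* is a vector $t=(t_1,\dots,t_r)$ of $r\ge2$ nonzero integers with greatest common divisor 1, taken up to the order of its entries. Its *instances* are the inequalities $t_1z_1+\dots+t_rz_r\le c$ with distinct variables and $c\in\mathbb Z$. A *bound* is an inequality $\pm z\le c$ with $c\in\mathbb Z$. Constants are written in binary. Over the integers, every nonconstant rational inequality is equivalent to a bound or to an instance of a template.

Let $t^+$ be the sum of the positive entries of $t$, and $t^-$ the sum of the absolute values of its negative entries. We call $t$

- *upward* if $t^+\le1$, and *downward* if $t^-\le 1$;
- *octagonal* if $t^++t^-=2$;
- *monotone* if $t=(a,-b)$ with $a,b>0$.

A template is non-monotone exactly when it has two entries of the same sign. The *difference template* is $\mathsf d=(1,-1)$.

For a set $\Gamma$ of templates, a *$\Gamma$-system* is a conjunction of bounds and instances of templates from $\Gamma$. It is *boxed* if it contains a lower and an upper bound for every variable.

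A *$\Gamma$-loop* is a list $\mathcal Q_1,\dots,\mathcal Q_k$ of $\Gamma$-systems over $\mathbf x=(x_1,\dots,x_n)$ and $\mathbf x'=(x_1',\dots,x_n')$, called its *paths*. Its *transitions* are the integer points of its paths. The loop is *bounded* if each path contains a lower and an upper bound for every unprimed variable. A single-path loop is *copying* if it consists of a guard over $\mathbf x$ and one equation $x_i'=x_{\sigma(i)}$ for each $i$.

### 2.3 Ranking Functions

For an affine function $\rho(\mathbf x)=\boldsymbol\lambda\cdot\mathbf x+\lambda_0$ with rational coefficients, put $\Delta\rho=\rho(\mathbf x)-\rho(\mathbf x')$.

**Definition 2.1** ([BG14])**.** A tuple $\langle\rho_1,\dots,\rho_d\rangle$ of affine functions is an *LLRF* if every transition has an index $i$ such that

$$\Delta\rho_j\ge0\ \ (j<i),\qquad \rho_j(\mathbf x)\ge0\ \ (j\le i),\qquad \Delta\rho_i\ge1.$$

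Such an index *ranks* the transition. An *LRF* is an LLRF with one component. The problems LinRF($\mathbb Z$) and LexLinRF($\mathbb Z$) ask whether a given loop has an LRF and an LLRF, respectively.

Both problems are in coNP, and both are in PTIME for $\{\mathsf d\}$-loops [BG14, Sections 3–5]. Each of our reductions produces a loop that either has an LRF or has no LLRF, so it applies to both problems. Hardness is *strong* if the numbers produced are polynomially bounded.

Negating all variables turns $\Gamma$ into $-\Gamma$ and exchanges $t^+$ with $t^-$. It preserves $\mathsf d$, boundedness, copying, and the existence of ranking functions. We refer to this as *symmetry*.

The next lemma gives two simple instances of the witnesses used in [BG14, Section 5.2]. Let $\mathcal D$ be the diagonal $\{\mathbf x=\mathbf x'\}$.

**Lemma 2.2.** *A loop has no LLRF in either of the following cases.*

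*(a) Some convex combination of its transitions lies in $\mathcal D$.*

*(b) There are vectors $(\mathbf x,\mathbf x')$ and $(\mathbf y,\mathbf y')$ with $\mathbf y=\mathbf x'-\mathbf x$ such that $(\mathbf x,\mathbf x')+m(\mathbf y,\mathbf y')$ is a transition for every $m\in\mathbb Z$.*

*Proof.* Let $T$ be the set of transitions mentioned, keeping in (a) only those of positive weight. Suppose there is an LLRF, and let $i$ be the least index that ranks a member of $T$. Then $\rho_i\ge0$ and $\Delta\rho_i\ge0$ throughout $T$, and $\Delta\rho_i\ge1$ somewhere on $T$.

In case (a), the linear function $\Delta\rho_i$ is then positive at a point of $\mathcal D$, which is impossible.

In case (b), $\rho_i$ and $\Delta\rho_i$ are affine functions of $m$ that are non-negative on $\mathbb Z$, so both are constant. The first fact gives $\boldsymbol\lambda\cdot\mathbf y=0$ for the linear part $\boldsymbol\lambda$ of $\rho_i$. Hence $\Delta\rho_i=0$ at $m=0$, and therefore on all of $T$, a contradiction. ∎

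**Lemma 2.3.** *For a bounded single-path loop $\mathcal Q$, the following are equivalent: it has an LRF; it has an LLRF; $\mathcal Q_I\cap\mathcal D=\emptyset$. If $\mathcal Q\cap\mathcal D=\emptyset$, an LRF can be computed in polynomial time.*

*Proof.* The first condition implies the second, and the second implies the third by Lemma 2.2(a). Under the third, the polyhedron $\{\mathbf x-\mathbf x' : (\mathbf x,\mathbf x')\in\mathcal Q_I\}$ misses the origin. Scaling one of its inequalities that the origin violates gives $\boldsymbol\lambda\cdot(\mathbf x-\mathbf x')\ge1$ on $\mathcal Q_I$. Since $\mathbf x$ is bounded, $\boldsymbol\lambda\cdot\mathbf x+\lambda_0$ is an LRF for large $\lambda_0$.

If $\mathcal Q\cap\mathcal D=\emptyset$, the same argument gives an LRF valid at all rational points of $\mathcal Q$. Such a function can be found by LP [PR04]. ∎

## 3 Every Template Beyond Differences is coNP-hard

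The reductions of this section start from an auxiliary minimization problem, treated in Section 3.1. Section 3.2 reduces it to ranking a single-path loop, and Section 3.3 deals with multipath loops.

### 3.1 Minimization with One Template

**Definition 3.1.** The problem Min($t$) is the following.

*Instance:* a boxed $\{t\}$-system $\mathcal P$ and an affine function $f$ with integer coefficients.

*Question:* is there $\mathbf z\in I(\mathcal P)$ with $f(\mathbf z)\le0$?

**Lemma 3.2.** *If $t$ has two positive entries, a $\{t\}$-system can express $u+v\le1$ for $u,v\in\{0,1\}$. For every non-monotone $t$, Min($t$) is strongly NP-hard.*

*Proof.* Let $a,b$ be two positive entries. Use $au+bv\le a+b-1$, and fill the other positions of $t$ with fresh variables fixed to $0$. We can therefore describe the independent sets of a graph. With $f=k-\sum_i z_i$, we ask for one of size at least $k$, which is NP-hard [GJ79]. The case of two negative entries follows by symmetry. ∎

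Monotone templates need more work. Lagarias' hardness theorem for monotone systems [Lag85] takes the coefficients from the input, whereas ours are fixed. We therefore simulate an equation $w=Ms$ by minimizing $(w-Ms)^2$.

Fix an integer $B\ge2$. A *$B$-system* is a boxed conjunction of bounds, difference constraints, and divisibility conditions $B^j\mid z$ with $j$ in unary. Let $\varphi$ be a function on the integer points of a box. A *representation* of $\varphi$ consists of a $B$-system, over the arguments of $\varphi$ and some auxiliary variables, and an affine function $g$ with integer coefficients. We require that, for each value of the arguments, $\varphi$ equals the minimum of $g$ over the integer solutions.

Using disjoint auxiliary variables, we can form non-negative integer combinations of representations. We can also add affine functions with integer coefficients. All representations below are constructed in polynomial time. For given arguments, minimizing values of their auxiliary variables are also computable in polynomial time.

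**Lemma 3.3.** *The function $(u-v)^2$ has a representation on any box.*

*Proof.* Choose $k$ such that $|u-v|\le2^k$ on the box. Put $u_k=u$ and $v_k=v$, and write $d_j=u_j-v_j$. For $0\le j<k$, introduce $u_j,v_j$ with

$$u_j+2^j\ge\max(u_{j+1},v_{j+1}),\qquad v_j\le\min(u_{j+1},v_{j+1}),\qquad d_j\le2^j.$$

Also introduce $\bar u\ge\max(u_0,v_0)$ and $\bar v\le\min(u_0,v_0)$. These conditions are conjunctions of difference constraints.

They imply $|d_{j+1}|\le d_j+2^j$, and hence $d_{j+1}^2-d_j^2\le2^{j+1}d_j+4^j$. They also imply $|d_0|\le1$, so $d_0^2=|d_0|\le\bar u-\bar v$. Summing gives

$$(u-v)^2\ \le\ g:=\bar u-\bar v+\sum_{j<k}\bigl(2^{j+1}d_j+4^j\bigr).$$

Now take equality in each condition that involves a maximum or a minimum. By downward induction, $d_j=|d_{j+1}|-2^j\in[-2^j,2^j]$. So this choice is feasible, and all the estimates above are equalities. The chosen values lie within $2^k$ of the interval between $u$ and $v$, which gives bounds for the auxiliary variables. ∎

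**Lemma 3.4.** *The function $-w^2$ has a representation on $0\le w<B^k$.*

*Proof.* Let $h$ be a power of $B$ and $c$ a constant. The conditions $h\mid m$ and $0\le w+c-m\le h-1$ determine $m$, and then $(w+c)\bmod h=w-(m-c)$. So every integer multiple of this residue has a representation. So does its square, by Lemma 3.3 applied to $w$ and a variable equal to $m-c$.

Write $r_h=w\bmod h$. For $0\le j<B$, the numbers $(w+jh)\bmod Bh$ are a permutation of the numbers $r_h+jh$. Comparing their sums of squares gives

$$-r_{Bh}^2=B(-r_h^2)+\sum_{j=1}^{B-1}\bigl((w+jh)\bmod Bh\bigr)^2-B(B-1)h\,r_h-h^2\sum_{j=1}^{B-1}j^2 .$$

This builds a representation of $-r_{Bh}^2$ from a single copy of a representation of $-r_h^2$. We start from $r_1=0$ and reach $r_{B^k}=w$ in $k$ steps. ∎

We state the consequence in a form that Section 5 will also use.

**Lemma 3.5.** *Let $t=(a,-b)\ne\mathsf d$ be monotone. From a 3CNF formula $\psi$ one can compute, in polynomial time, a boxed $\{t\}$-system $\mathcal P$ and a linear form $f$ with integer coefficients such that:*

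1. *$\mathbf 0\in I(\mathcal P)$, and $f\ge0$ on $I(\mathcal P)$;*
2. *$\psi$ is satisfiable if and only if some $\mathbf z\in I(\mathcal P)$ has $f(\mathbf z)=0$ and $z_1\ge1$.*

*In particular, Min($t$) is NP-hard.*

*Proof.* *Step 1: incongruences.* We use the Chinese-remainder encoding of [SM73]. Let $\psi$ have variables $X_1,\dots,X_n$ and no tautological clause. Add $\neg X_0$ to each clause, and add the clauses $\neg X_i\vee X_0$ for $1\le i\le n$. The new formula is satisfied by the zero assignment. It has another satisfying assignment exactly when $\psi$ is satisfiable.

Let $\pi_0,\dots,\pi_n$ be the first $n+1$ primes, and let $\Pi$ be their product. An integer $0\le x<\Pi$ encodes the values $X_i=x\bmod\pi_i$. Forbid the residues $2,\dots,\pi_i-1$ modulo each $\pi_i$. For each clause, forbid the residue that encodes its falsifying assignment, modulo the product of its primes. This gives polynomially many conditions

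$$x\not\equiv r_\ell\pmod{M_\ell},\qquad 0<r_\ell<M_\ell\le\Pi .$$

They hold at $x=0$. They hold at some $1\le x<\Pi$ exactly when $\psi$ is satisfiable.

*Step 2: a $B$-system.* Put $B=\max(a,b)\ge2$, and take the least $k$ with $B^k\ge2\Pi$. The $\ell$-th condition holds exactly when there are integers $0\le w_\ell,s_\ell<B^k$ with $w_\ell=M_\ell s_\ell$ and

$$r_\ell-M_\ell+1\le x-w_\ell\le r_\ell-1. \tag{3}$$

We have

$$(w-Ms)^2=M(w-s)^2+M(M-1)s^2+(M-1)(-w^2).$$

So Lemmas 3.3 and 3.4 give a representation of $\sum_\ell(w_\ell-M_\ell s_\ell)^2$, with affine function $g$. Add (3) and $0\le x<\Pi$ to its system. Then $g\ge0$ on all integer solutions. A value of $x$ extends to a solution with $g=0$ exactly when it satisfies all the incongruences.

*Step 3: only the template $t$.* The integer solutions of the chain $ay_{i-1}=by_i$, $1\le i\le j$, are $y_i=a^ib^{j-i}s$ with $s\in\mathbb Z$. Replace each condition $B^j\mid z$ by such a chain, with $z$ in the role of $y_0$ if $B=b$ and of $y_j$ if $B=a$. Give the new variables the bounds that the chain implies.

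Next replace every variable $z$ by two variables $\hat z,\tilde z$ with $a\hat z=b\tilde z$, and scale its bounds accordingly. The integer solutions of this equation are $(\hat z,\tilde z)=(bz,az)$ with $z\in\mathbb Z$. A chain equation $ay=bz$ becomes $a\hat y=b\hat z$. A difference constraint $y-z\le c$ becomes $a\hat y-b\tilde z\le abc$. The function $bg$ becomes an affine function $\hat g$ of the hatted variables, with integer coefficients.

Finally, weaken each equation $au=bv$ to the instance $au-bv\le0$ of $t$, and put

$$f=\hat g+W\sum(bv-au).$$

The sum ranges over the weakened equations, and $W$ is an integer that exceeds $|\hat g|$ on the box. Then $f\ge0$ on all integer solutions, with equality exactly when all the equations hold and $\hat g=0$.

*Step 4: translation.* Compute a zero of $f$ that corresponds to $x=0$, and translate it to the origin. This changes only right-hand sides, and makes $f$ linear. With $z_1=\hat x$, both properties hold. Adding the bound $z_1\ge1$ gives a reduction from 3SAT to Min($t$). ∎

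### 3.2 Single-Path Loops

A copying loop cannot compute $f$. However, the decrease of an affine function along its transitions can involve sums of variables, and this is enough.

**Lemma 3.6.** *From an instance $(\mathcal P,f)$ of Min($t$) one can compute, in polynomial time, a copying $\{\mathsf d,t\}$-loop that runs for at most two iterations. It has an LRF if the answer is no, and no LLRF if the answer is yes. If the numbers in the instance are polynomially bounded, so are those in the loop.*

*Proof.* *A program for $f$.* Using binary expansions and repeated doubling, write a straight-line program of polynomial length that computes $f$. Its registers are the variables of $\mathcal P$, two constants $o=0$ and $e=1$, and *gates*. Each gate is the sum or the difference of two earlier registers, and the last gate $g_{\rm out}$ holds $f$.

Let $N$ bound the absolute values of all registers when the inputs range over the box of $\mathcal P$. We may take $N=(1+F)(1+U)$. Here $F$ is the sum of the absolute values of all coefficients of $f$, and $U$ is the largest absolute value of a bound.

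Let $\mathbf z$ be the vector of all registers. Let $\mathcal P'$ consist of $\mathcal P$ and the bounds $o=0$, $e=1$, $g_{\rm out}\le0$, and $-N\le g\le N$ for every gate $g$. The equations that define the gates are not part of $\mathcal P'$. Write the $r$-th of them as $E_r(\mathbf z)=0$, where

$$E_r(\mathbf z)=(z_i-z_j)-(z_k-z_l)$$

and $i,j,k,l$ depend on $r$. For $g=g_1+g_2$ use $(g-g_1)-(g_2-o)$. For $g=g_1-g_2$ use $(g-o)-(g_1-g_2)$. Include also the dummy form $E_0=(e-e)-(o-o)$. By induction over the gates, there are integers $\mu_r$ such that

$$f(\mathbf z)-g_{\rm out}=\sum_r\mu_rE_r(\mathbf z)\qquad\text{whenever } o=0,\ e=1. \tag{4}$$

*The loop.* Its variables are $\mathbf z$ and, for each $r$, four new variables $u_r,v_r,p_r,q_r$:

$$\begin{aligned}
\mathit{while}\quad&\mathcal P'(\mathbf z)\ \wedge\ \bigwedge_r\bigl(u_r=z_i,\ \ v_r=z_j,\ \ -2N\le p_r-q_r\le2N\bigr)\\
\mathit{do}\quad&\mathbf z'=\mathbf z\ \wedge\ \bigwedge_r\bigl(u_r'=p_r,\ \ v_r'=q_r,\ \ p_r'=z_k,\ \ q_r'=z_l\bigr).
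\end{aligned}\tag{5}$$

After two iterations $u_0=o=0$, while the guard requires $u_0=e=1$. So there is no third iteration.

*The answer is no.* Put $\rho_r=u_r-v_r+p_r-q_r$ and $\rho=\sum_r\mu_r\rho_r$. The guard gives $|\rho_r|\le4N$. On every transition,

$$\Delta\rho_r=(z_i-z_j+p_r-q_r)-(p_r-q_r+z_k-z_l)=E_r(\mathbf z).$$

Since $f\ge1$ on $I(\mathcal P)$, identity (4) gives $\Delta\rho=f(\mathbf z)-g_{\rm out}\ge1$. Thus $\rho$ plus a constant is an LRF.

*The answer is yes.* Run the program on a point of $I(\mathcal P)$ with $f\le0$. This gives $\mathbf z\in I(\mathcal P')$ with $E_r(\mathbf z)=0$ for all $r$. Extend it to a state $\mathbf x$ by setting $u_r=p_r=z_i$ and $v_r=q_r=z_j$. This state satisfies the guard.

Let $\mathbf x'$ be its successor, and let $\mathbf y=\mathbf x'-\mathbf x$. The entries of $\mathbf y$ at $p_r$ and $q_r$ are $z_k-z_i$ and $z_l-z_j$. They are equal because $E_r(\mathbf z)=0$. All other entries are zero. Hence $\mathbf x+m\mathbf y$ satisfies the guard for every $m\in\mathbb Z$. The update is a linear map, so Lemma 2.2(b) applies, with $\mathbf y'$ the image of $\mathbf y$. ∎

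### 3.3 Multipath Loops

A second path can take over the role of the unbounded direction $\mathbf y$.

**Lemma 3.7.** *The complement of Min($t$) reduces to both ranking problems for bounded $\{\mathsf d,t\}$-loops with two paths.*

*Proof.* Add a variable $s$. The first path is (5) together with $-N\le u_r,v_r,p_r,q_r\le N$, $s=1$ and $s'=0$. The second path requires $p_r=q_r$ and $-2N\le p_r,q_r\le2N$. It fixes $s'=1$, and fixes every remaining variable, primed or not, to $0$.

On the second path $\Delta\rho=0$. So, if the answer is no, $2\rho-s$ plus a constant is an LRF. If the answer is yes, consider the transition from $(\mathbf x,1)$ on the first path and the transition from $(\mathbf y,0)$ on the second. They change the state by $(\mathbf y,-1)$ and $(-\mathbf y,1)$, so Lemma 2.2(a) applies. ∎

With more paths, difference constraints are unnecessary.

**Lemma 3.8.** *The complement of Min($t$) reduces to both ranking problems for bounded $\{t\}$-loops.*

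*Proof.* Write $f(\mathbf z)=\mathbf c\cdot\mathbf z+c_0$, and define the linear form $g(\mathbf z,s)=2\mathbf c\cdot\mathbf z+(2c_0-1)s$. Then $g(\mathbf z,1)=2f(\mathbf z)-1$. Let the integer $N$ bound $\|(\mathbf z,1)\|_1$ on the box of $\mathcal P$.

The loop has variables $(\mathbf z,s,w)$, and every path sets all of them to $0$. One path has the guard $\mathcal P(\mathbf z)$, $s=1$, $w=0$. For each unit vector $\mathbf e_i$ of the $(\mathbf z,s)$-space and each sign $\sigma$, there is a further path whose guard is the single state

$$\mathbf p_{i,\sigma}=\bigl(\sigma N\mathbf e_i,\ 1-\sigma Ng(\mathbf e_i)\bigr).$$

If the answer is no, then $g+w\ge1$ at every enabled integer state, so $g+w$ is an LRF. Otherwise, take $\mathbf v=(\mathbf z,1)$ with $\mathbf z\in I(\mathcal P)$ and $g(\mathbf v)\le-1$. Then

$$(\mathbf v,0)+\sum_{v_i\ne0}\frac{|v_i|}{N}\,\mathbf p_{i,-\operatorname{sgn}v_i}=\Bigl(\mathbf 0,\ g(\mathbf v)+\frac{\|\mathbf v\|_1}{N}\Bigr),$$

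and the last entry is at most $0$. Adding a non-negative multiple of $\mathbf p_{1,+}+\mathbf p_{1,-}=(\mathbf 0,2)$ gives the origin. So a convex combination of transitions lies in $\mathcal D$, and Lemma 2.2(a) applies. ∎

**Theorem 3.9.** *Let $\Gamma$ be a set of templates. For $\Gamma$-loops, LinRF($\mathbb Z$) and LexLinRF($\mathbb Z$) are in PTIME if $\Gamma\subseteq\{\mathsf d\}$. Otherwise they are coNP-complete, even for bounded loops.*

*If $\Gamma$ contains $\mathsf d$ and another template, they are coNP-complete for each of the following classes:*

*(a) copying single-path $\Gamma$-loops that run for at most two iterations;*

*(b) bounded $\Gamma$-loops with two paths.*

*All these hardness statements are strong if $\Gamma$ contains a non-monotone template.*

*Proof.* The upper bounds are those of [BG14]. For $t\ne\mathsf d$, Min($t$) is NP-hard by Lemmas 3.2 and 3.5, and strongly so if $t$ is non-monotone. Apply Lemmas 3.6–3.8. All three constructions keep polynomially bounded numbers polynomially bounded. ∎

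Taking $\Gamma=\{\mathsf d,(1,1)\}$ answers the question in [BG14, Sections 4.3 and 8].

**Corollary 3.10.** *LinRF($\mathbb Z$) and LexLinRF($\mathbb Z$) are strongly coNP-complete for single-path octagonal loops, even for deterministic loops that run for at most two iterations.*

## 4 Special Cases in PTIME

In this section $\mathcal Q$ is a bounded single-path loop. By Lemma 2.3 the two ranking problems coincide, and we have to decide whether $\mathcal Q_I$ meets $\mathcal D$. We do so without constructing $\mathcal Q_I$.

### 4.1 Upward and Downward Templates

Here a familiar rounding argument (see [Cha84]) shows that the rational algorithm is already complete.

**Lemma 4.1.** *Suppose that all templates of $\mathcal Q$ are upward, or that all are downward. Then $\mathcal Q$ has an LRF if and only if $\mathcal Q\cap\mathcal D=\emptyset$.*

*Proof.* A bound, or an instance of an upward template, can be written as $z\le c+\sum_jb_jz_j$ or as $0\le c+\sum_jb_jz_j$, with $c\in\mathbb Z$ and $b_j\in\mathbb N$. It remains true when all variables are rounded up, because the right-hand side becomes an integer and does not decrease. So any point of $\mathcal Q\cap\mathcal D$ rounds to an integer point of $\mathcal Q\cap\mathcal D$. Now apply Lemma 2.3. The downward case follows by symmetry. ∎

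### 4.2 Octagonal Relations

Loop (1) shows that Lemma 4.1 fails for octagons. Loop (2) shows that it is also not enough to look for an integer point of $\mathcal Q\cap\mathcal D$. The correct test lies between these two.

**Lemma 4.2.** *Let $\mathcal Q$ be octagonal, with $\mathcal Q\cap\mathcal D\ne\emptyset$. Let $E$ be the set of inequalities of $\mathcal Q$ that are tight at every point of $\mathcal Q\cap\mathcal D$. Then $\mathcal Q_I\cap\mathcal D\ne\emptyset$ if and only if $E$, read as a system of equations, has a solution in $\mathbb Z^{2n}$.*

This solution is not required to lie in $\mathcal Q$ or in $\mathcal D$.

*Proof.* ($\Rightarrow$) A point of $\mathcal Q_I\cap\mathcal D$ is a convex combination of integer points of $\mathcal Q$. Each inequality of $E$ is tight at that point, and hence at every integer point of positive weight.

($\Leftarrow$) Let $\mathbf p$ be an integer solution of $E$. By averaging points of $\mathcal Q\cap\mathcal D$, choose $\mathbf z\in\mathcal Q\cap\mathcal D$ at which only the inequalities of $E$ are tight.

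Let $R$ be the map that fixes the numbers in $\mathbb Z+\frac12$ and sends every other rational to the nearest integer. It is non-decreasing and odd, and it commutes with adding an integer. So applying $R$ to all coordinates preserves bounds and inequalities $\sigma_iz_i\le c-\sigma_jz_j$ with $\sigma_i,\sigma_j=\pm1$. Hence $\mathbf h=R(\mathbf z)$ lies in $\mathcal Q\cap\mathcal D$.

Define $\boldsymbol\delta$ as follows. If $h_i$ is an integer, put $\delta_i=0$. Otherwise choose $\delta_i=\pm\frac12$ so that $h_i+\delta_i\equiv p_i\pmod2$. Both $\mathbf h+\boldsymbol\delta$ and $\mathbf h-\boldsymbol\delta$ are integer vectors. We check that they satisfy each inequality of $\mathcal Q$.

- If none of its variables is fractional at $\mathbf h$, its slack does not change.
- If exactly one is fractional, its slack is at least $\frac12$ and changes by $\frac12$.
- If two are fractional and its slack is positive, the slack is at least $1$ and changes by at most $1$.

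In the remaining case, the inequality $\sigma_iz_i+\sigma_jz_j\le c$ is tight at $\mathbf h$, and both $h_i$ and $h_j$ are fractional. Then $h_i=z_i$ and $h_j=z_j$, so the inequality belongs to $E$ and is tight at $\mathbf p$. Therefore

$$\sigma_i\delta_i+\sigma_j\delta_j=\sigma_i(h_i+\delta_i-p_i)+\sigma_j(h_j+\delta_j-p_j)$$

is even. It lies in $\{-1,0,1\}$, so it is $0$, and the slack does not change.

Thus $\mathbf h$ is the midpoint of two integer points of $\mathcal Q$, and $\mathbf h\in\mathcal Q_I\cap\mathcal D$. ∎

**Theorem 4.3.** *Consider bounded single-path loops whose templates are all upward, all downward, or all octagonal. There is a polynomial-time algorithm that either returns an LRF or correctly reports that there is no LLRF.*

*Proof.* Test by LP whether $\mathcal Q\cap\mathcal D=\emptyset$. If so, Lemma 2.3 supplies an LRF. If not, and the templates are all upward or all downward, there is no LLRF by Lemmas 4.1 and 2.3.

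In the octagonal case, compute $E$ with one LP per inequality, and test whether it has an integer solution. If it does, there is no LLRF by Lemmas 4.2 and 2.3.

Otherwise, let $S$ be the sum of the slacks of $E$. On a transition these slacks are non-negative integers, not all zero, so $S\ge1$. On the nonempty polyhedron $\mathcal Q\cap\mathcal D$ we have $-S\ge0$. Farkas' lemma therefore gives an identity

$$-S=\mu_0+\sum_j\mu_jS_j-\boldsymbol\lambda\cdot(\mathbf x-\mathbf x'),\qquad \mu_0,\mu_j\ge0,$$

where the $S_j$ are the slacks of $\mathcal Q$. The multipliers can be found by LP. Every transition then satisfies $\boldsymbol\lambda\cdot(\mathbf x-\mathbf x')\ge S\ge1$. Choose $\lambda_0$ from the bounds on $\mathbf x$. ∎

**Example 4.4.** In both (1) and (2), $\mathcal Q\cap\mathcal D$ is the single point with all coordinates $\frac12$. For (1), $E$ includes $x_1=x_2$ and $x_1+x_2=1$. It has no integer solution, so the loop has an LRF. For (2), $E$ says that $x_1=x_2=x_1'$ and $x_2+x_2'=1$. It has the solution $(0,0,0,1)$, so the loop has no LLRF.

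## 5 The Remaining Bounded Cases are coNP-hard

Throughout this section $\mathsf d\in\Gamma$. Section 5.1 shows that a bounded loop can impose equations between coordinates of integer hulls. Sections 5.2 and 5.3 use such equations for non-monotone and monotone templates. Section 5.4 completes the classification.

### 5.1 Networks

A *network* consists of boxed $\Gamma$-systems over disjoint sets of variables, called *blocks*, and equations between pairs of variables, called *links*. A *solution* is a rational assignment that satisfies the links and places the variables of each block in the integer hull of that block.

A link constrains a convex combination of integer points, and not the points themselves. We give linked variables the same name. We *pin* a variable to an integer $c$ by linking it to a block $c\le z\le c$.

**Lemma 5.1.** *From a network one can compute, in polynomial time and without larger constants, a bounded copying $\Gamma$-loop. It has an LRF if the network has no solution, and no LLRF otherwise.*

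*Proof.* Let $\mathcal P(\mathbf z)$ be the conjunction of the blocks. Take the guard $\mathcal P$ and the update $\mathbf z'=\mathbf z$. For each link $z_i=z_j$, add a variable $u$ with the bounds of $z_i$, the guard $u=z_i$, and the update $u'=z_j$.

The transitions are the image of $I(\mathcal P)$ under a linear map, so $\mathcal Q_I$ is the image of $\mathcal P_I$. The image of $\mathbf z$ lies in $\mathcal D$ exactly when $\mathbf z$ satisfies the links. Since $\mathcal P_I$ is the product of the hulls of the blocks, Lemma 2.3 gives the claim. ∎

It remains to show that deciding whether a network has a solution is NP-hard.

### 5.2 Non-Monotone Templates

**Lemma 5.2.** *Suppose $\Gamma$ contains a non-octagonal template $t$ with $t^-\ge2$. Then there are an integer $k\ge3$ and a network with a variable $v$ whose least value over all solutions is $1/k$.*

*Proof.* Let $\mathbf y$ be a rational vector such that $c=t\cdot\mathbf y$ is an integer. Since the entries of $t$ have greatest common divisor 1, the hyperplane $t\cdot\mathbf z=c$ contains an integer point $\mathbf p$. For a suitable integer $D\ge1$ it also contains the integer point $\mathbf p+D(\mathbf y-\mathbf p)$, and $\mathbf y$ lies between the two. So $t\cdot\mathbf z\le c$, with wide enough bounds, is a block $H(\mathbf y)$ whose integer hull contains $\mathbf y$.

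Let $\mathbf y$ be $0$ at the positive positions of $t$ and $1/t^-$ at the negative ones, so that $c=-1$. In $H(\mathbf y)$, pin the positive positions to $0$ and link the negative positions together. Their common variable has least value $1/t^-$. If $t^-\ge3$, we are done.

Otherwise $t^-=2$, and we have obtained a variable $u$ with least value $\frac12$. Since $t$ is not octagonal, it has a positive entry. We obtain $k=4$ in each of two cases.

*Case 1: some positive entry $a$ is odd.* Let $\mathbf y$ be $\frac12$ at that position, $\frac14$ at the negative positions, and $0$ elsewhere. Then $c=(a-1)/2$. In $H(\mathbf y)$, link that position to $u$, link the negative positions together as $v$, and pin the others to $0$. We get $au-2v\le(a-1)/2$. So $v\ge\frac14$, and equality is attained.

*Case 2: all positive entries are even.* The negative entries must then be $-1,-1$. Let $a$ be a positive entry. Take the block $au-v_1-v_2\le a-1$ with $0\le u,v_1,v_2\le1$, in which the other positions have lower and upper bound $0$. Its integer points are the 0–1 solutions of $u\le v_1+v_2$. So its hull satisfies this inequality and contains

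$$(\tfrac12,\tfrac14,\tfrac14)=\tfrac14(1,1,0)+\tfrac14(1,0,1)+\tfrac12(0,0,0).$$

Link its first variable to the variable $u$ obtained above, and link $v_1$ with $v_2$ as $v$. ∎

**Lemma 5.3.** *Suppose that, in addition, some template of $\Gamma$ has two positive entries. Then solvability of networks is strongly NP-hard.*

*Proof.* We reduce from graph $k$-colourability [GJ79], with $k$ as in Lemma 5.2. One block has a 0–1 variable $z_{i,c}$ for each vertex $i$ and colour $c$. Using Lemma 3.2, it imposes $z_{i,c}+z_{i,c'}\le1$ for $c\ne c'$, and $z_{i,c}+z_{j,c}\le1$ for each edge $ij$. Link each $z_{i,c}$ to the variable $v$ of its own copy of the network of Lemma 5.2.

Every integer point of the block has $\sum_cz_{i,c}\le1$ for all $i$, while a solution has $\sum_cz_{i,c}\ge1$. So every integer point of positive weight in a solution is a proper colouring. Conversely, averaging the $k$ cyclic shifts of a proper colouring gives the value $1/k$ in every coordinate, and hence a solution. ∎

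### 5.3 Monotone Templates

For monotone templates we evaluate the form $f$ of Lemma 3.5 inside a network. The next two lemmas provide addition and a scaled negation on small ranges.

**Lemma 5.4** (adder)**.** *Suppose $\Gamma$ contains a monotone template $(a_1,-b_1)$ with $a_1>b_1$. For any integers $i,j$, called offsets, there is a block over $(\xi,\eta,\zeta)$ whose integer hull satisfies $\xi+\eta\le\zeta$ and contains $(\xi,\eta,\xi+\eta)$ whenever $0\le\eta-j\le\xi-i\le1$.*

*Proof.* For $i=j=0$, take

$$0\le\xi,\eta\le1,\qquad 0\le\zeta\le2,\qquad \xi\le\zeta,\qquad a_1\eta-b_1\zeta\le a_1-b_1-1.$$

On integer points, the last constraint says exactly that $\eta=1$ implies $\zeta=2$. So all integer points satisfy $\xi+\eta\le\zeta$. They include $(0,0,0)$, $(1,0,1)$ and $(1,1,2)$, whose convex hull is the required triangle. For other offsets, translate by $(i,j,i+j)$. ∎

**Lemma 5.5** (negator)**.** *Suppose $\Gamma$ contains a monotone template $(a,-b)$ with $b\ge2$, and put $\beta=b-1$. There is a network with variables $v$ (its input) and $w$ (its output) in which every solution has $w\ge-\beta v$. For every $0\le v\le1/b$, it has a solution with $w=-\beta v$.*

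*Proof.* Take the block $au-bv\le0$, $au-bw\le b-1$, with bounds wide enough for the points used below. Pin $u$ to $0$.

An integer point of the block has $v\ge\lceil au/b\rceil$ and $w\ge\lfloor au/b\rfloor$. If $b\mid au$, this gives $\beta v+w\ge au$. Otherwise it gives $\beta v+w\ge b\lceil au/b\rceil-1\ge au$. So $\beta v+w\ge au$ holds on the hull, which proves the first claim.

Choose $0<u_1<b$ with $au_1\equiv-1\pmod b$. For $u=u_1$ and $u=u_1-b$, the point

$$\Bigl(u,\ \frac{au+1}{b},\ \frac{au+1}{b}-1\Bigr)$$

is an integer point of the block. The segment between these two points contains $(0,1/b,-\beta/b)$. The origin is also an integer point of the block, and the second claim follows. ∎

The points in Lemma 3.5 can be exponentially large. We bring them into the range of these blocks by mixing them with the origin.

**Lemma 5.6.** *Suppose all templates of $\Gamma$ are monotone, one is not upward, and one is not downward. Then solvability of networks is NP-hard.*

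*Proof.* Some template differs from $\mathsf d$, and the hypothesis is symmetric. So we may assume that $\Gamma$ contains $(a_1,-b_1)$ with $a_1>b_1$. It also contains some $(a,-b)$ with $b\ge2$. Thus adders and negators are available. Given $\psi$, take $\mathcal P$ and $f(\mathbf z)=\sum_ic_iz_i$ from Lemma 3.5, applied to $(a_1,-b_1)$.

*The network.* One block is $\mathcal P(\mathbf z)$. For each $i$ with $c_i\ne0$, define a variable $\tau_{i,0}$ and a positive integer $m_i$ as follows.

- If $c_i>0$, let $\tau_{i,0}=z_i$ and $m_i=\beta c_i$.
- If $c_i<0$, let $\tau_{i,0}$ be the output of a negator with input $z_i$, and let $m_i=-c_i$.

In both cases every solution has $m_i\tau_{i,0}\ge\beta c_iz_i$.

For each $e\ge0$ with $2^{e+1}\le m_i$, impose $2\tau_{i,e}\le\tau_{i,e+1}$ by an adder whose $\xi$ and $\eta$ are linked. Its offsets are $(0,0)$ if $c_i>0$, and $(-1,-1)$ if $c_i<0$. Let $T_1,\dots,T_R$ list the variables $\tau_{i,e}$ for which bit $e$ of $m_i$ is $1$. Every solution has $\sum_rT_r\ge\beta f(\mathbf z)$.

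Next impose the cycle of inequalities

$$S_r+T_r\le S_{r+1}\quad(1\le r\le R),\qquad S_{R+1}=S_1. \tag{6}$$

If $T_r$ comes from a positive coefficient, use an adder with $(\xi,\eta)=(S_r,T_r)$ and offsets $(0,0)$. Otherwise use $(\xi,\eta)=(T_r,S_r)$ and offsets $(-1,0)$.

Finally, let $N\ge1$ bound the coordinates of $\mathcal P$ in absolute value. Take the least $K$ with $2^K\ge N(b+4\beta\sum_i|c_i|)$. Let $\theta_0$ be the output of a negator with input $z_1$. Impose $2\theta_e\le\theta_{e+1}$ for $0\le e<K$ by adders with offsets $(-1,-1)$, and pin $\theta_K$ to $-1$. The network has polynomial size.

*A solution yields a satisfying assignment.* Summing (6) gives $f(\mathbf z)\le0$. The last chain gives $-1\ge-2^K\beta z_1$, so $z_1>0$. Write $\mathbf z$ as a convex combination of points of $I(\mathcal P)$ with positive weights. Since $f\ge0$ on $I(\mathcal P)$, all these points have $f=0$. At least one has a positive first coordinate. By Lemma 3.5, $\psi$ is satisfiable.

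*A satisfying assignment yields a solution.* Take $\mathbf z^*\in I(\mathcal P)$ with $f(\mathbf z^*)=0$ and $z_1^*\ge1$. Bounds and monotone constraints are preserved by coordinatewise maximum and minimum. So $\max(\mathbf z^*,\mathbf 0)$ and $\min(\mathbf z^*,\mathbf 0)$ lie in $I(\mathcal P)$. Their values of $f$ are non-negative and sum to $0$. We may therefore assume that $\mathbf z^*\ge\mathbf 0$.

Put $\mathbf z=\mathbf z^*/(2^K\beta z_1^*)$. This point lies between $\mathbf 0$ and $\mathbf z^*$, and hence in $\mathcal P_I$. By the choice of $K$,

$$0\le z_i\le1/b,\qquad \beta\sum_i|c_i|z_i\le\tfrac14 .$$

Set $S_1=\frac12$, and give every negator and adder the output that makes its inequality tight. We check that all blocks admit these values.

The inputs of the negators lie in $[0,1/b]$. Each $\tau_{i,e}$ lies in $[0,\frac14]$ if $c_i>0$, and in $[-\frac14,0]$ if $c_i<0$. Since $\sum_r|T_r|=\beta\sum_i|c_i|z_i\le\frac14$, each $S_r$ lies in $[\frac14,\frac34]$. Also $\theta_e=-2^{e-K}\in[-1,0]$. So every adder meets the condition of Lemma 5.4. Finally, $\theta_K=-1$, and $S_{R+1}=S_1$ because $\sum_rT_r=\beta f(\mathbf z)=0$. ∎

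### 5.4 The Classification

**Theorem 5.7.** *Let $\Gamma$ be a set of templates that contains $\mathsf d$, and consider bounded single-path $\Gamma$-loops. If the templates of $\Gamma$ are all upward, all downward, or all octagonal, then LinRF($\mathbb Z$) and LexLinRF($\mathbb Z$) are in PTIME, including synthesis. Otherwise both are coNP-complete, even for copying loops. The hardness is strong if $\Gamma$ contains a non-monotone template.*

*Proof.* Theorem 4.3 gives the tractable cases, and [BG14] gives membership in coNP. Suppose none of the three conditions holds. By Lemma 5.1, it suffices to show that solvability of networks is NP-hard.

If all templates are monotone, apply Lemma 5.6. Otherwise, by symmetry, some template has two positive entries. If some non-octagonal $t\in\Gamma$ has $t^-\ge2$, apply Lemma 5.3.

In the remaining case, consider a template that is not downward. It must be octagonal, so it is $(-1,-1)$. Consider also a non-octagonal template $t$. It has $t^-\le1$, and hence $t^+\ge2$. So $-\Gamma$ satisfies the hypotheses of Lemma 5.3, and symmetry completes the proof. ∎

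**Example 5.8.** Take bounded single-path loops with difference constraints. Allowing also $u\le v+w+c$ keeps both problems in PTIME. So does allowing $u+v\le c$ instead. Allowing both makes them coNP-complete. The same holds for the pair $u\le2v+c$ and $2u\le v+c$. The form $2u\le3v+c$ gives coNP-completeness on its own.

## 6 Related Work

The closest work is [BG14]. We use its definition of LLRFs, its coNP upper bounds, and its algorithms for difference constraints. It also proves hardness for octagonal guards, but the update in that reduction adds four variables, so the transition relation is not octagonal. Its PTIME cases rest on the fact that rational methods such as [PR04] are complete for integral polyhedra, which was also observed by Cook et al. [CKRW10].

Bozga, Iosif and Konečný [BIK14] decide termination of single-path octagonal loops in polynomial time. For a terminating loop they also compute an LRF of a suitably restricted relation. Corollary 3.10 concerns LRFs of the given relation, so the two results are compatible.

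Later work has mostly varied the termination argument. Ben-Amram and Genaim proved coNP-completeness over the integers for the lexicographic functions of [ADFG10] and [BMS05] in [BG15]. They did the same for multiphase functions of bounded depth in [BG17]. The area is surveyed in [BGOW25]. A recent preprint of Zhao, Zhao and Gan [ZZG26] shows that termination of single-path integer loops is $\Pi^0_2$-complete, and that existence of a multiphase function of any depth is coNP-complete. These hardness results allow general linear constraints. We know of no earlier classification of the ranking problems by templates.

The form of Theorem 5.7 follows Schaefer's dichotomy [Sch78], and its three classes resemble the Horn, dual Horn and bijunctive cases.

Several tools in our proofs have earlier sources. The encoding by residues is from [SM73], and hardness of monotone systems with arbitrary coefficients is due to Lagarias [Lag85]. Lemma 3.3 adapts to difference constraints the idea of repeated folding, used for the disc in [BN01] and for the square function in [Yar17]. The identity in Lemma 3.4 is a discrete form of the multiplication formula for the second Bernoulli polynomial, and the adder rests on Hermite's identity for the floor function. Half-integral rounding and parity arguments for two-variable constraints, as in Lemma 4.2, appear in [HMNT93, LM05].

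## 7 Concluding Remarks

Unless P = NP, difference constraints are the only templates for which the integer ranking problems are tractable in general. For bounded single-path loops with difference constraints, there are exactly three maximal tractable classes. Each becomes coNP-complete if we allow either unbounded variables or a second path.

The hardness results also hold for the lexicographic functions of [ADFG10] and [BMS05]. The first class lies between LRFs and the LLRFs of Definition 2.1. For a single path, a function of the second class exists only if an LRF does. Our multipath reductions use only Lemma 2.2(a), whose proof does not need non-negativity.

Two limits remain. The single-path classifications assume that difference constraints are available, as they are in any language that can express $x'=x$ directly. Also, our reductions for monotone templates use exponentially large constants, and we make no claim of strong hardness for them.
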